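# Growth Laws for Output Prediction Errors in Stable Systems Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many output prediction errors the best observer makes, in the worst case, during the first $T$ steps of a linear system with a quantized output. We treat minimal, Schur-stable, single-input single-output systems with rational parameters and thresholds, a bounded initial state, and inputs in $\{-m,\dots,m\}$. The count is always $O(\log^2T)$.

For large $m$, we determine from the poles exactly when the count is bounded, which is exactly when the system is weakly output observable, and exactly when it grows like the iterated logarithm $\log^*T$. In all other cases it is at least of order $\log T$. If, in addition, $0$ is a threshold, we give an arithmetic condition on the poles that forces order $\log^2T$, and we classify all systems of order at most two into these four laws. A third order system obeys none of the four.

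## 1 Introduction

We consider systems over finite alphabets [2] in which a linear time-invariant (LTI) system is driven by a finite-valued input and measured through a saturating quantizer. The state of such a system cannot be recovered from a finite record. Fan and Tarraf [1] therefore proposed to judge an observer by its predictions of the output. They call a system *weakly output observable* if some observer errs only finitely often on each trajectory. They give sufficient conditions for this property, together with an obstruction in the form of a tree of input-output segments, which they construct for a class of unstable systems.

This leaves a quantitative question. A stable system forgets its initial state exponentially fast. *If its observer must nevertheless keep making errors, how quickly do they accumulate?*

The information in a quantized output record was studied in [3], and arithmetic properties of a pole were related to left invertibility in [4]. Counting errors is standard in online learning [5], [6]. For abstract families of dynamical systems, a wide range of growth rates occurs [7], and adversarial prediction across an unknown discontinuity can cost linearly many errors [8]. We are not aware of earlier work determining the growth rate for a known, stable, quantized LTI system.

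For the rational, minimal, stable systems of Section 2, our contributions are the following:

1. We construct observers making $O(\log^2T)$ errors, and sharpen this to $O(1)$, $O(\log^*T)$ or $O(\log T)$ under explicit conditions on the poles.
2. For large input alphabets, we characterize weak output observability in every dimension. We also show that no growth rate lies strictly between $1$ and $\log^*T$, or between $\log^*T$ and $\log T$.
3. For large input alphabets and a threshold at $0$, we give a sufficient condition for order $\log^2T$. Under a separation assumption on the poles, it is also necessary.
4. For large input alphabets and a threshold at $0$, we find the rate of every system of order at most two, and show that a further rate appears in order three.

For one class of systems of order three or more (type IV below), we obtain bounds but not the exact rate.

Several ingredients are borrowed. We use the weighted majority rule [6], and our lower bounds follow the tree arguments of [1], [5]. Separating polynomial values by their denominators and norms is an idea used in [9]. Small values of polynomials with bounded integer coefficients are studied in [10], [11], and [10] already exploits a large Galois conjugate. Our rigidity condition is a non-strict form of the complex Perron condition of Thurston and Kenyon for self-similar tilings [12].

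*Organization:* Section 2 describes the systems, and Section 3 defines the error count and five types of systems. Sections 4 and 5 contain the upper and lower bounds. Examples follow in Section 6 and open questions in Section 7.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\rho$ for the spectral radius of $A$, and $[\,\cdot\,]\in\{0,1\}$ for the truth value of an inequality. The *poles* are the eigenvalues of $A$. "Conjugate" means Galois conjugate over $\mathbb Q$, and a bar denotes complex conjugation. For a simple pole $\alpha$, $\Pi_\alpha$ is its spectral projector, whose entries lie in $\mathbb Q(\alpha)$. The number of times $\log$ must be applied to bring $T$ to at most $1$ is $\log^*T$. Constants, including those in $O,\Omega,\Theta$, depend only on the system.

## 2 Systems of Interest

Throughout, $P$ is a system

$$x_{t+1}=Ax_t+Bu_t,\qquad \tilde y_t=Cx_t+Du_t,\qquad y_t=Q(\tilde y_t),\tag{1}$$

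with $x_t\in\mathbb R^n$, $n\ge1$, and scalar input and output. We assume:

- $A,B,C,D$ are rational, $(A,B)$ is controllable, $(A,C)$ is observable, and $\rho<1$.
- $u_t\in\mathcal U=\{-m,\dots,m\}$ for a positive integer $m$.
- $x_0\in\mathcal X_0=\{x\in\mathbb R^n:\|x\|\le b\}$, where $b>0$.
- $Q$ has a finite nonempty set of thresholds $\mathcal B=\{\beta_1<\dots<\beta_l\}\subset\mathbb Q$. It takes distinct constant values on $(-\infty,\beta_1),[\beta_1,\beta_2),\dots,[\beta_l,\infty)$. These values form $\mathcal Y$.

We write $x_t^{\circ}=x_t-A^tx_0$ for the forced state, which depends only on the input.

## 3 Counting Prediction Errors

### 3.1 The Error Count

As in [1], an *observer* is any deterministic rule that produces $\hat y_t$ from $u_0,\dots,u_t$ and $y_0,\dots,y_{t-1}$. Its memory is unrestricted. Weak output observability records only whether the errors stop. We refine it as follows.

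**Definition 1.** The *error count* of $P$ is

$$E(T)=\min_{\text{observers}}\ \max_{x_0\in\mathcal X_0,\ \mathbf u\in\mathcal U^{\mathbb N}}\ |\{t<T:\hat y_t\ne y_t\}|.$$

### 3.2 Five Types of Systems

**Definition 2.** A nonzero pole $\alpha$ is *rotating* if no positive power of $\alpha$ is real. It is *rigid* if $1/\alpha$ is an algebraic integer that has no conjugate of strictly larger modulus.

**Definition 3.** The poles are *commensurate* if there are integers $k\ge1$ and $q\ge2$ such that $\alpha^k=1/q$ for every nonzero pole $\alpha$. We assign types as follows.

| Type | Condition |
|---|---|
| I | The poles are commensurate, and all nonzero poles are simple. |
| II | The poles are commensurate, and some nonzero pole is repeated. |
| III | The poles are not commensurate, and none is rotating. |
| IV | There are rotating poles, and all of them are rigid. |
| V | Some rotating pole is not rigid. |

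Every system has exactly one type. One upper bound will use the following separation assumption, which is automatic for $n\le2$.

**(S)** Each rotating pole $\alpha$ is simple, and $\alpha,\bar\alpha$ are the only poles of modulus $|\alpha|$.

We need one published result on rotating poles $\alpha=|\alpha|e^{i\theta}$. By Baker's theorem [13, Theorem 3.1], if $\zeta$ is algebraic, $|\zeta|=1$, and $\zeta$ is not a root of unity, then $|\zeta^g-1|$ is bounded below by a fixed negative power of $g+1$ for all integers $g\ge1$. Taking $\zeta=\alpha/\bar\alpha$ gives

$$|\sin g\theta|\ge(g+1)^{-K_0}\qquad(g\ge1).\tag{2}$$

Consequently there is $\kappa\in(0,1)$ such that, for all large $\ell$,

$$\text{any $\ell$ consecutive multiples of $\theta$ come within $\ell^{-\kappa}$ of every angle mod }2\pi.\tag{3}$$

Indeed, Dirichlet's theorem gives a reduced fraction $j/g$ with $g\le\ell$ and $|g\theta/2\pi-j|\le1/\ell$. By (2), $g=\Omega(\ell^{1/K_0})$, and any $g$ consecutive multiples of $\theta$ are $O(1/g)$-dense.

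## 4 Observers With Few Errors

### 4.1 Main Results

The following bounds hold for every $m$. Each is achieved by one observer for all $T$ simultaneously.

**Theorem 1.** Consider a system $P$ as in (1).

(a) If $P$ is of type I, then $E(T)=O(1)$.

(b) If $P$ is of type II, then $E(T)=O(\log^*T)$.

(c) If $P$ is of type III, then $E(T)=O(\log T)$.

(d) In all cases, $E(T)=O(\log^2T)$.

**Theorem 2.** Consider a system $P$ as in (1) of type IV.

(a) If $n=2$, then $E(T)=O(\log T)$.

(b) If (S) holds, then $E(T)=O(\log^2T/\log\log T)$.

Informally, each output tells the observer on which side of a hyperplane $x_0$ lies. Between times $s$ and $(1+\epsilon)s$, all the hyperplanes of a given threshold that meet $\mathcal X_0$ pass through a common point. Such a block costs $O(1)$ errors without rotating poles, and $O(\log s)$ errors with them. Rigidity limits how often the common point can usefully change.

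### 4.2 Derivation of Main Results

The output $y_t$ determines, and is determined by, the bits $[\tilde y_t\ge\beta]$ for $\beta\in\mathcal B$. It therefore suffices to fix $\beta$ and predict this bit. Write

$$\tilde y_t-\beta=CA^tx_0+f_t,\qquad f_t=Cx_t^\circ+Du_t-\beta .$$

Call $t$ *critical* if $|f_t|\le b\|CA^t\|$. The observer recognizes critical times from the input. At every other time the bit is $[f_t\ge0]$, so only critical times need attention.

We start with two standard facts. An *advised predictor* is a causal rule that may also read a finite binary string. It predicts arbitrarily if the string is unusable.

**Lemma 1** (weighted majority [6]). Fix an advised predictor. Suppose that for every trajectory and every $T$, some string of length at most $h(T)$ leads it to at most $h(T)$ errors before $T$. Then a single predictor without advice makes $O(h(T)+1)$ errors before $T$, for every trajectory and every $T$.

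*Proof.* Give each string of length $j$ the weight $4^{-j}$, so the total weight is $2$. Follow the weighted majority, and halve the weight of each string that errs. Each of our own errors multiplies the total weight by at most $3/4$. After $e$ errors before $T$, we therefore have $2(3/4)^e\ge8^{-h(T)}$. ∎

**Lemma 2.** For affine functions $F_1,\dots,F_J$ on $\mathbb R^n$, the pattern $([F_j(x)\ge0])_{j\le J}$ takes at most $(J+1)^n$ values.

*Proof.* Choose one point for each pattern. For small $\delta>0$, these points lie in distinct open cells of the arrangement $\{F_j=-\delta\}$. There are at most $\sum_{i\le n}\binom Ji$ such cells. ∎

Next we find the common point.

**Lemma 3.** There are $\epsilon\in(0,1)$, $K_1$ and $s_0$ with the following property. Let $s\ge s_0$ and $1\le\ell\le\epsilon s$. The inputs before time $s$ determine a point $p\in\mathbb Q^n$, with common denominator at most $e^{K_1\ell}$, such that

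$$\tilde y_t-\beta=w(t):=CA^{t-s}(x_s-p)\tag{4}$$

at every critical $t\in[s,s+\ell)$, whatever the later inputs are.

*Proof.* For each continuation of the input and each $t\in[s,s+\ell)$ that is critical for it, write $f_t=CA^{t-s}x_s^\circ+c$. Stack the rows $CA^{t-s}$ into a matrix $M$ and the numbers $c$ into a column $h$. The entries of $M$ and $h$ are bounded, and have a common denominator of size $e^{O(\ell)}$.

Let $M'$ consist of $r$ columns of $M$ that form a basis of its column space. The minors of order $r+1$ of $[M'\ \ h]$ equal those of $[M'\ \ Mx_s^\circ+h]$. The last column of this matrix consists of critical values $f_t$, so these minors are $O(((1+\rho)/2)^s)$.

On the other hand, a nonzero minor has modulus at least $e^{-O(\ell)}$. For small $\epsilon$ and large $s_0$, all these minors therefore vanish. Cramer's rule gives $p$ with $h=-Mp$ and the stated denominator. Finally, $\tilde y_t-\beta=CA^{t-s}x_s+c$, which is (4). ∎

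Taking $s_0$ large, we divide the times from $s_0$ on into consecutive *blocks* $[s,s+\lfloor\epsilon s\rfloor)$. Only $O(\log T)$ blocks begin before $T$.

Given $k$, the *repeating rule* predicts, at each critical time, the bit seen at the latest critical time in the same residue class mod $k$.

*Proof (Theorem 1).* (d) In each block, the critical bits agree with one of the patterns $j\mapsto[CA^jx\ge0]$, by (4). By Lemma 2, $O(\log T)$ bits of advice identify this pattern. Apply Lemma 1.

(c) Choose $k$ such that $\alpha^k>0$ for all nonzero poles. On a residue class mod $k$, and for $t\ge s+n$,

$$w(t)=\sum_r r^tG_r(t),\tag{5}$$

where $r$ runs over the moduli of the nonzero poles. Here the $G_r$ are real polynomials with $\sum_r(\deg G_r+1)\le n$. By Rolle's theorem, such a function is identically zero or has fewer than $n$ real zeros. The repeating rule therefore makes $O(1)$ errors per block.

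(a), (b) Take $k,q$ as in Definition 3, replacing $k$ by a multiple so that $k\ge n$. Let $\mu$ be the largest multiplicity of a nonzero pole, with $\mu=1$ if there is none. Then

$$A^k(qA^k-I)^\mu=0.\tag{6}$$

Fix a residue $i$ and put $\phi_j=d\,q^jf_{i+kj}$, where $d$ is a positive integer to be chosen. For $j\ge1$, the $\mu$th forward difference of $\phi$ at $j$ is

$$d\,q^j\sum_{a=0}^{\mu}\binom\mu a(-1)^{\mu-a}q^af_{i+k(j+a)}.$$

Express the sum through $x^\circ_{i+k(j-1)}$ and the subsequent inputs. The state cancels by (6), leaving a fixed rational affine function of boundedly many inputs. For a suitable $d$, this difference therefore lies in $q^j\mathbb Z$.

By Newton's interpolation formula, for each $J\ge1$ the sequence $(\phi_j)_{j\ge J}$ is congruent mod $q^J\mathbb Z$ to a polynomial of degree less than $\mu$. Also by (6), $d\,q^jCA^{i+kj}x_0$ is a polynomial in $j\ge1$ of degree less than $\mu$, with coefficients bounded on $\mathcal X_0$. Thus $\phi_j=O(j^{\mu-1})$ at critical indices.

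For any $\mu+1$ critical indices in $[J,J']$, form the determinant with rows $(1,j,\dots,j^{\mu-1},\phi_j)$. It lies in $q^J\mathbb Z$ and is $O(J'^{\,\mu^2-1})$. For large $J$, it therefore vanishes if $J'\le e^{cJ}$, where $c>0$ is a constant. If $\mu=1$, it vanishes for every $J'$.

On such a range, $\phi_j$ agrees at all critical indices with a single polynomial of degree less than $\mu$. So does $d\,q^j(\tilde y_{i+kj}-\beta)$, and the repeating rule makes $O(1)$ errors there. After an initial segment of bounded length, one range suffices when $\mu=1$, and $O(\log^*T)$ ranges suffice in general. ∎

We now turn to rigid rotating poles.

*Proof (Theorem 2(a)).* Let $\alpha,\bar\alpha$ be the poles, let $\lambda=1/\alpha$, and let $\mathcal O$ be the ring of integers of the imaginary quadratic field $\mathbb Q(\lambda)$. For a positive integer $d$,

$$d(\tilde y_t-\beta)=2\operatorname{Re}\big(\lambda^{-t}(\xi-z_t)\big),$$

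where

$$\xi=d\,C\Pi_\alpha x_0,\qquad z_t=-d\sum_{j<t}\lambda^{j+1}C\Pi_\alpha Bu_j-\tfrac d2\lambda^t(Du_t-\beta).$$

Since $\lambda\in\mathcal O$, we can fix $d$ so that $z_{t'}-z_t\in\lambda^t\mathcal O$ whenever $t'\ge t$. Let $H_t$ be the line $z_t+i\lambda^t\mathbb R$, on which $\tilde y_t=\beta$.

*Step 1: centers and periods.* Consider a block with at least two critical times, the first being $t$. By Lemma 3, its critical lines pass through a common point $z$, the *center* of the block. They also meet a fixed disc, so (2) shows that $z$ is unique and $|z|=O(t^{K_0})$.

Put $\omega=\lambda^{-t}(z-z_t)$ and $\zeta=\lambda/\bar\lambda$. Suppose $z\in H_{t+g}$ for some $g\ge1$, where $t+g$ may lie beyond the block. With $\eta=\lambda^{-t}(z_t-z_{t+g})\in\mathcal O$, both $\omega$ and $\lambda^{-g}(\omega+\eta)$ are purely imaginary. Hence

$$(\zeta^g-1)\omega=\eta+\zeta^g\bar\eta.\tag{7}$$

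In particular $\omega\in\mathbb Q(\lambda)$. At any prime $\mathfrak p$ with $|\omega|_{\mathfrak p}>1$, equation (7) excludes $|\zeta|_{\mathfrak p}>1$, and then gives

$$|\zeta^g-1|_{\mathfrak p}\le|\omega|_{\mathfrak p}^{-1}.$$

The integers $g$ satisfying all these inequalities form a nonzero subgroup $g_0\mathbb Z$. We call $g_0\ge1$ the *period* of the block. Checking integrality prime by prime, we obtain

$$(\lambda^{g_0}-\bar\lambda^{g_0})\,\omega\in\mathcal O,\qquad\text{and}\qquad z\in H_{t+g}\ \Rightarrow\ g_0\mid g.\tag{8}$$

Call the block *rich* if $g_0\le t/4$. All other blocks have at most four critical times, so together they cost $O(\log T)$ errors.

*Step 2: changing the center.* Take two rich blocks with data $(t,z,g_0)$ and $(t',z',g_0')$, where $t<t'$ and $z\ne z'$. By (8),

$$(\lambda^{g_0}-\bar\lambda^{g_0})(\lambda^{g_0'}-\bar\lambda^{g_0'})(z-z')\in\lambda^t\mathcal O\setminus\{0\}.$$

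Thus $|z-z'|\ge|\lambda|^{t-g_0-g_0'}/4$. Since $|z-z'|=O(t'^{K_0})$ and $s_0$ is large,

$$g_0'>t/4\quad\text{or}\quad t'>t^2.\tag{9}$$

*Step 3: the advice.* List the rich blocks beginning before $T$, and group the list into maximal runs with the same center. Let $T_\nu$ be the first critical time of the last block of run $\nu$. Let $(t,z,g_0)$ be the data of its first block.

By (8), every critical time of the run is $t+jg_0$ with $0\le j\le J_\nu:=\lfloor2T_\nu/g_0\rfloor$. The bit at that time is $[\operatorname{Re}(\lambda^{-jg_0}\lambda^{-t}(\xi-z))\ge0]$.

After the second critical time of a block, the predictor knows its center and period, and so knows whether a new run has begun. If one has, it reads $J_\nu$ and the pattern of these bits. By Lemma 2 this takes $O(\log(J_\nu+2))$ bits.

For $\nu\ge2$, (9) gives $J_\nu\le8(T_\nu/T_{\nu-1})^2$. The total advice therefore telescopes to $O(\log T)$, while the predictor makes $O(1)$ errors per block. Apply Lemma 1. ∎

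*Proof (Theorem 2(b)).* Divide time into *stages* $[N,\lceil N\sqrt{\log N}\rceil)$, starting from a large $N$. Only $O(\log T/\log\log T)$ stages begin before $T$. By Lemma 1, it suffices to handle each stage with $O(\log N)$ errors and bits of advice.

Cut the stage into $O(\sqrt{\log N})$ *windows* of length at most $\epsilon'N$, where $\epsilon'\le\epsilon$ is a small constant. Apply Lemma 3 to each window. For a simple nonzero pole $\alpha=1/\lambda$, the coefficient of $\alpha^t$ in (4) is

$$c_\alpha=C\Pi_\alpha x_0+d_\alpha,\qquad d_\alpha=\sum_{j<s}\lambda^{j+1}C\Pi_\alpha Bu_j-\lambda^sC\Pi_\alpha p.\tag{10}$$

The predictor knows $d_\alpha$. The conjugates of $d_\alpha$ are the numbers $d_{\alpha'}$, for $\alpha'$ conjugate to $\alpha$.

*Step 1: dominant terms.* Choose $k$ with $\alpha^k>0$ for all nonzero nonrotating poles, and fix a residue class mod $k$. By (S), expansion (5) holds with each $G_r$ of one of two forms:

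- a real polynomial, in which case $\|G_r\|$ denotes its largest coefficient modulus;
- $2\operatorname{Re}(c_\alpha e^{i\theta t})$ for a rotating pole $\alpha=re^{i\theta}$, in which case $\|G_r\|=|c_\alpha|$.

For a large constant $K$ and all $t\le N^2$, we have $|G_r(t)|\le N^K\|G_r\|$. We also have

$$|G_r(t)|\ge N^{-K}\|G_r\|,\tag{11}$$

except at no more than $n$ integers $t\le N^2$. This follows from Lagrange interpolation in the first case, and from (2) in the second.

For $r\ne r'$, the ratio of two nonzero quantities $\|G_r\|r^t$ and $\|G_{r'}\|r'^{\,t}$ lies in $[N^{-3K},N^{3K}]$ only on an interval of length $O(\log N)$. Set aside these intervals, the exceptions to (11), and the first $n$ times of the window. Cut the rest at the zeros of the nonzero polynomials.

This leaves $O(1)$ *short* intervals, those set aside, and $O(1)$ *regular* intervals. On a regular interval, either $w\equiv0$, or one modulus $r$ dominates all the others by a factor $N^{3K}$ and $w$ has the sign of $G_r$. If $G_r$ is a polynomial, this sign is constant. Otherwise, by (11), it can be computed from any approximation of $\arg c_\alpha$ with error below $N^{-K}/4$.

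*Step 2: one phase per stage.* If $|d_\alpha|\ge N^{2K}$, then $\arg d_\alpha$ is such an approximation. Call a window *near* for a rotating pole $\alpha$ if $|d_\alpha|<N^{2K}$ and $|\alpha|$ dominates on some regular interval. We claim that all near windows of the stage have the same $c_\alpha$.

Let $\alpha'\notin\{\alpha,\bar\alpha\}$ be a conjugate of $\alpha$. It is simple, and rigidity and (S) give $|\alpha'|>|\alpha|$. Thus $\alpha'$ is not rigid, and hence not rotating. By (S), no pole of modulus $|\alpha'|$ is rotating.

A second pole of that modulus would therefore be $\alpha'$ times a root of unity. Conjugating back, we would find a pole other than $\alpha$ equal to $\alpha$ times a root of unity. By (S) it would be $\bar\alpha$, which is impossible since $\alpha$ is rotating.

So $\|G_{|\alpha'|}\|=|c_{\alpha'}|$, and dominance gives $|c_{\alpha'}|\le|c_\alpha|$. In a near window, all conjugates of $d_\alpha$ are therefore $O(N^{2K})$.

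Let $d_\alpha,d_\alpha'$ come from two near windows. By (10) and Lemma 3, $a\lambda^{-N}(d_\alpha-d'_\alpha)$ is an algebraic integer for some positive integer $a=O(e^{2K_1\epsilon'N})$. The norm of $\lambda$ has modulus at least $2$, because all its conjugates have modulus greater than $1$.

If $d_\alpha\neq d'_\alpha$, the norm of their difference thus has modulus at least $2^Na^{-n}\ge2^{N/2}$, for small $\epsilon'$. But that norm is $O(N^{2Kn})$. This contradiction proves the claim.

*Step 3: the advice.* At the start of the stage, supply this common phase for each rotating pole, using $O(\log N)$ bits. Every regular interval is now predicted correctly by one of $O(1)$ known rules. Every short interval is predicted correctly by one of $(\log N)^{O(1)}$ patterns, by Lemma 2.

After each error, the predictor reads $O(\log\log N)$ bits naming a rule or pattern that is correct for the rest of the current interval. It follows this until its next error, guessing if a pattern runs out. It errs at most once per interval. The stage therefore costs $O(\sqrt{\log N})$ errors and $O(\log N)$ bits in total. ∎

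## 5 Unavoidable Errors

### 5.1 Main Results

**Theorem 3.** Consider a system $P$ as in (1). There is $m_0$, depending on $A,B,C,D,Q,b$, such that the following holds for $m\ge m_0$. For every observer there is a single trajectory on which the number of errors before $T$ is, for all large $T$:

(a) $\Omega(\log^*T)$, if $P$ is of type II;

(b) $\Omega(\log T)$, if $P$ is of type III, IV or V;

(c) $\Omega(\log^2T)$, if $P$ is of type V and $0\in\mathcal B$.

Together with Theorems 1 and 2, this immediately yields the following classification.

**Corollary 1.** Consider a system $P$ as in (1), with $m\ge m_0$.

(a) $P$ is weakly output observable if and only if $E$ is bounded, if and only if $P$ is of type I.

(b) $E(T)=\Theta(\log^*T)$ if and only if $P$ is of type II.

(c) $E(T)=\Theta(\log T)$ if $P$ is of type III, or of type IV with $n=2$.

(d) If $0\in\mathcal B$ and $P$ is of type V, then $E(T)=\Theta(\log^2T)$. Under (S), no other type has this rate.

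In particular, when $n\le2$ and $0\in\mathcal B$, the type determines the rate.

The idea is to steer a threshold hyperplane through the set of initial states that are still possible, while keeping the quantizer saturated at almost all intermediate times. A nonrigid rotating pole allows more. The input can repeatedly move a center of rotation into that set, and then force a binary search over the angle.

### 5.2 Derivation of Main Results

Put $\mathcal L_L=\sum_{j<L}\mathbb ZA^jB$. For $L\ge n$, this is a full lattice in $\mathbb R^n$, contained in $\mathbb Q^n$. We first show that bounded moves in this lattice can be made with bounded inputs, while revealing little.

**Lemma 4.** For every $R$ there is $m_0$ such that the following holds for $m\ge m_0$. Fix the inputs before time $t$. Let $L\ge n$, and let $v\in\mathcal L_L$ satisfy $\|v\|\le R$. Then there are inputs $u_t,\dots,u_{t+L}\in\mathcal U$ such that

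$$x_{t+L}=A^Lx_t+v,\qquad u_{t+L}=0,$$

and at most $n+1$ of the outputs $y_t,\dots,y_{t+L}$ depend on $x_0\in\mathcal X_0$.

*Proof.* Choose integers $\nu_0\ne0,\nu_1,\dots,\nu_n$ with $\sum_i\nu_iA^{n-i}=0$. The input word $\nu$ takes the state $0$ back to $0$. Its output response is nonzero, because the transfer function is nonzero. Let $j_0\in[0,n]$ be the first time at which this response is nonzero, and let $h$ be its value there.

Start with any integer word of length $L$ that produces $v$. Subtract multiples of $\nu$ placed at positions $0,\dots,L-n-1$, in that order, so that the first $L-n$ entries have modulus below $|\nu_0|$. The last $n$ entries are then the coordinates, in the basis $A^{n-1}B,\dots,B$, of a vector of norm at most $R+|\nu_0|\sum_j\|A^jB\|$. So all entries are bounded in terms of $R$.

Let $R_0=\max_{\beta\in\mathcal B}|\beta|+b\sup_j\|CA^j\|$, and fix an integer $K>2R_0/|h|$. For $i=0,\dots,L-n-1$ in turn, add either $0$ or $K\nu$ at position $i$, so that the forced output at time $t+i+j_0$ has modulus greater than $R_0$. Later additions do not affect this value.

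At these $L-n$ times, the quantized output is independent of $x_0$. Each input has changed by at most $K\sum_i|\nu_i|$, and $v$ is unchanged. Finally, append a zero. ∎

We call such a word a *segment ending at $t+L$*, and the outputs during it its *record*. An initial state is *consistent* if it produces all outputs chosen so far. The consistent states form a convex set.

We use the following observation repeatedly. *If two different records of a segment are possible, then the observer errs on at least one of them.* Indeed, it makes the same prediction for both at the first time they differ.

Next we measure how finely the output can be steered. For $L\ge n$, define $\gamma_L>0$ by $C\mathcal L_L=\gamma_L\mathbb Z$.

**Lemma 5.** Suppose $\rho>0$. There is $\Delta\ge1/\rho$ such that $\gamma_L=O(\Delta^{-L})$. If the poles are not commensurate, then $\Delta>1/\rho$.

*Proof.* For each prime $p$, extend $|\cdot|_p$ to the algebraic numbers. Let $\Delta_p=\max(1,\max_\alpha|\alpha|_p)$, where $\alpha$ runs over the poles, and let $\Delta=\prod_p\Delta_p$.

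The Hankel matrix $(CA^{j+i+i'}B)_{0\le i,i'<n}$ is $A^j$ multiplied on the left and right by fixed invertible rational matrices. Hence there is a fixed positive integer $d$ such that $dA^j/\gamma_L$ is an integer matrix for $0\le j\le L-2n+1$.

Its eigenvalues are algebraic integers, so $|\gamma_L/d|_p\ge\Delta_p^{L-2n+1}$. The product formula gives $\gamma_L\le d\,\Delta^{-(L-2n+1)}$.

Let $\delta\in\mathbb Q$ be the product of the $n'$ nonzero poles, counted with multiplicity. Then

$$1=|\delta|\prod_p|\delta|_p\le(\rho\Delta)^{n'}.$$

Equality forces $|\alpha|=\rho$ and $|\alpha|_p=\Delta_p\ge1$ for every nonzero pole and every $p$. The set of poles is closed under conjugation. So in this case each $1/\alpha$ is an algebraic integer, and each ratio of nonzero poles is an algebraic integer whose conjugates all have modulus $1$.

By Kronecker's theorem, these ratios are roots of unity. The nonzero poles then have a common even power. It is rational and its reciprocal is an integer. Squaring if necessary, we see that the poles are commensurate. ∎

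*Proof (Theorem 3(a), (b)).* Observability gives $\|CA^j\|=\Omega(\|A^j\|)=\Omega(\rho^j)$. For type II this improves to $\Omega(j\rho^j)$, since a repeated pole of a controllable single-input system has a nontrivial Jordan block.

Fix $\beta\in\mathcal B$ and a small constant $c>0$. Suppose that at time $t$ the consistent set contains a closed ball with center $x^*$ and radius $\varrho\ge bc^t$. This holds at $t=0$.

Choose $L\ge2n$ so that $|CA^Lx_t|\le1$ on all trajectories, and

$$\gamma_L\le\tfrac12\varrho\,\|CA^{t+L}\|.\tag{12}$$

By Lemma 5, we can take $L=O(t+1)$ for types III, IV and V, and $L=e^{O(t+1)}$ for type II.

Choose $v\in\mathcal L_L$ such that $|CA^Lx_t+Cv-\beta|\le\gamma_L$ when $x_0=x^*$. Then $|Cv|\le|\beta|+1+\gamma_n$. Since $\mathcal L_n\cap\ker C$ is a full lattice in $\ker C$, we may reduce $v$ modulo this lattice to obtain $\|v\|\le R$, with $R$ independent of $m$. Apply Lemma 4.

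By (12), the hyperplane $\{x_0:\tilde y_{t+L}=\beta\}$ passes within $\varrho/2$ of $x^*$. Each of its open sides contains a closed ball of radius $\varrho/5$ inside the current ball.

The record is decided by at most $(n+1)|\mathcal B|$ hyperplanes. Each can be avoided by passing to a sub-ball of one third the radius. For suitable $c$, we thus get two closed balls of radius $c\varrho$ with constant, different records. Keep one on which the observer errs. The hypothesis now holds at time $t+L+1$.

Each round forces an error, and takes the time from $t$ to $O(t+1)$, or to $e^{O(t+1)}$ for type II. The nested closed balls have a common point, which gives the required trajectory. ∎

For part (c) we need to move a center. Let $\alpha=1/\lambda$ be a nonzero pole that is not rigid. Let $W\subset\mathbb R^n$ be the kernel of the minimal polynomial of $\alpha$ evaluated at $A$.

The space $W$ is defined over $\mathbb Q$. By controllability, the eigenvalues of $A|_W$ are the conjugates of $\alpha$, each occurring once. Split $W=W_s\oplus W_f$ into the *slow* part, with eigenvalues of modulus at least $|\alpha|$, and the *fast* part, with the others. Subscripts $s$ and $f$ denote the corresponding components.

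If $x_t^\circ\in W$, then $x_t=A^t(x_0-z)$ for a unique $z\in W$, which we call the *center*. A segment with $v=0$ preserves the center. If the center is $z$ at the end $\tau$ of a segment, then

$$\tilde y_\tau=CA^\tau(x_0-z).\tag{13}$$

**Lemma 6.** Let $m$ be large enough for Lemma 4 with $R=1$. There is $K_2$ such that the following holds for all large $N$. Suppose $t\le N$, $x_t^\circ\in W$ and $x^*\in W_s\cap\mathcal X_0$. Then there is $z'\in W$ with

$$\|z'_s-x^*\|\le e^{-N}/2,\qquad\|z'\|\le e^{K_2N},$$

such that, for every integer $\tau\ge K_2N$, some segment from $t$ to $\tau$ moves the center to $z'$.

*Proof.* Embed $\mathbb Z[\lambda]$ in a product of copies of $\mathbb R$ and $\mathbb C$, using the conjugates $\lambda'$ with $|\lambda'|\le|\lambda|$, one from each complex pair. This space has real dimension $\dim W_s$.

If the image were discrete, $\mathbb Z[\lambda]$ would be finitely generated, of rank $\dim W\le\dim W_s$. Then $\alpha$ would be rigid. So there is a polynomial $\eta\in\mathbb Z[X]$ with $\eta(\lambda)\ne0$ and $|\eta(\lambda')|<1$ for all these $\lambda'$.

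Put $\Lambda=(A|_W)^{-1}$. Then $\eta(\Lambda)$ is invertible on $W$ and has spectral radius less than $1$ on $W_s$. Fix a nonzero $w_0\in W\cap\mathcal L_n$. The vectors $\Lambda^jw_0$, for $0\le j<\dim W$, generate a full lattice $\Gamma$ in $W$. Let $\mathcal F$ be a bounded fundamental domain of $\Gamma$.

Let $z$ be the present center, and put $M=\Lambda^{t+n}\eta(\Lambda)^k$. Choose $h\in M\Gamma$ so that $z'=z-h$ satisfies $z'-x^*\in M\mathcal F$. Taking $k$ to be a large constant multiple of $N$ gives the bound on $z_s'-x^*$. It also gives $\|z'\|,\|h\|\le e^{O(N)}$.

The vector $v=A^{t+L}h$ is an integer combination of vectors $A^{L-j}w_0$ with $n\le j\le O(N)$. Once $L$ exceeds a constant multiple of $N$, we therefore have $v\in\mathcal L_L$ and $\|v\|\le1$. Lemma 4 then gives a segment with $x^\circ_{t+L}=-A^{t+L}z'$. ∎

*Proof (Theorem 3(c)).* Let $\alpha=|\alpha|e^{i\theta}$ be rotating and not rigid. We proceed in *epochs*. An epoch of scale $N$ begins at a time $t\le N$ at which $x_t^\circ\in W$ and the consistent set contains a closed ball of $W_s$ of radius $e^{-N}$. Let $x^*$ be the center of this ball. The first epoch has $t=0$, $x^*=0$ and a large scale $N_0$.

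*Step 1: isolating the rotation.* Take $z'$ from Lemma 6. Write $W_s=V_1\oplus V_2$, where $V_1$ is the invariant plane of $\alpha,\bar\alpha$ and $V_2$ is its invariant complement. By observability, $V_1$ has a complex coordinate $\xi$ in which the restriction of $CA^\tau$ is $\operatorname{Re}(\alpha^\tau\xi)$. Consider

$$\mathcal K_0=z'_s+\{|\xi|\le\varrho\}\times\{x\in V_2:\|x\|\le\varrho'\},$$

where $\varrho$ is a small constant times $e^{-N}$.

First choose $K_3\ge K_2$ so that $|CA^\tau z_f'|\le|\alpha|^\tau\varrho/2N$ for $\tau\ge K_3N$. Then choose $\varrho'=e^{-O(N)}$ so small that $\mathcal K_0$ lies in the given ball, and the $V_2$ component contributes at most $|\alpha|^\tau\varrho/2N$ for $\tau\le(K_3+1)N$.

If a segment ends at $\tau\in[K_3N,(K_3+1)N]$ with center $z'$, then (13) gives

$$\big|\,|\alpha|^{-\tau}\tilde y_\tau-\operatorname{Re}(e^{i\theta\tau}\xi)\big|\le\varrho/N\qquad\text{on }\mathcal K_0.\tag{14}$$

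*Step 2: searching over the angle.* Normalize volume in $W_s$ so that $\operatorname{vol}\mathcal K_0=1$. Put $\ell=\lfloor\sqrt N\rfloor$ and $\delta=\ell^{-\kappa}\ge1/N$. Let $\mathcal K$ be the consistent part of $\mathcal K_0$, and suppose $\operatorname{vol}\mathcal K\ge12\delta$.

By continuity, there is an angle $\phi$ such that $\operatorname{Re}(e^{i\phi}\xi)>0$ on exactly half of $\mathcal K$. Consider the first $\ell$ integers that are at least $K_3N$ and at least $n$ beyond the present time. By (3), one of them, $\tau$, satisfies $|e^{i\theta\tau}-e^{i\phi}|\le\delta$.

Play a segment ending at $\tau$. Use Lemma 6 for the first segment of the epoch, and $v=0$ for later ones.

By (14), $\tilde y_\tau$ has the sign of $\operatorname{Re}(e^{i\phi}\xi)$ outside the strip $|\operatorname{Re}(e^{i\phi}\xi)|\le2\delta\varrho$. The strip occupies volume less than $3\delta$ in $\mathcal K_0$. So each sign occurs on at least a quarter of $\mathcal K$.

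Now $0\in\mathcal B$, and at most $|\mathcal Y|^{n+1}$ records are possible. Hence there are two different records, each occupying a fraction at least $1/(4|\mathcal Y|^{n+1})$ of $\mathcal K$. Keep one on which the observer errs.

For a small constant $c>0$, we can do this $\lfloor c\log N\rfloor$ times while the volume remains at least $12\delta$. The last segment ends by time $K_3N+O(\sqrt N\log N)$, so (14) applies throughout.

*Step 3: the next epoch.* The surviving set is convex, lies in $\mathcal X_0$, and has unnormalized volume at least $e^{-O(N)}$ in $W_s$. By John's theorem it contains an ellipsoid of comparable volume. The axes of this ellipsoid are bounded, so it contains a closed ball of radius $e^{-O(N)}$.

We can therefore begin a new epoch of scale $K_4N$, for a constant $K_4\ge2$. After $j$ epochs, the time is at most $K_4^jN_0$ and the number of errors is at least

$$\sum_{i<j}\lfloor c\log(K_4^iN_0)\rfloor=\Omega(j^2).$$

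A common point of the nested closed balls gives the required trajectory. ∎

## 6 Illustrative Examples

Our first example shows all four laws within one family.

**Example 1.** Take a minimal rational realization of $1/(az^2-4z+c)$, with $\mathcal B=\{0\}$ and $m$ large. Corollary 1 gives:

| $(a,c)$ | Poles | Type | $E(T)$ |
|---|---|---|---|
| $(8,1)$ | $(1\pm i)/4$ | I | $O(1)$ |
| $(4,1)$ | $1/2,\ 1/2$ | II | $\Theta(\log^*T)$ |
| $(5,1)$ | $(2\pm i)/5$ | IV | $\Theta(\log T)$ |
| $(5,2)$ | $(2\pm i\sqrt6)/5$ | V | $\Theta(\log^2T)$ |

In the last two rows, $2\cos2\theta$ equals $6/5$ and $-2/5$. Neither is an algebraic integer, so the poles are rotating. The reciprocals $2\mp i$ are algebraic integers, whereas $(2\mp i\sqrt6)/2$ have norm $5/2$. ∎

The lower bounds do require a large alphabet.

**Example 2.** The system in [1, Example 2] has poles $1/4$ and $1/5$. It is shown there that, for $m=1$ and a bounded initial state, an observer makes no errors after a fixed time. This system is of type III. For all large $m$ it therefore has $E(T)=\Theta(\log T)$, and it is not weakly output observable. In contrast, the systems in [1, Examples 1 and 4] have the single pole $1/2$, so their error counts are bounded for every $m$. ∎

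Finally, we show that the four laws do not cover all systems.

**Example 3.** Take a minimal rational realization of

$$\frac1{(3z-2)(5z^2-4z+1)},$$

with $\mathcal B=\{0\}$ and $m$ large. Then

$$E(T)=\Omega(\log T\cdot\log^*T)\qquad\text{and}\qquad E(T)=O(\log^2T/\log\log T).$$

The upper bound is Theorem 2(b). For the lower bound, apply Lemma 6 to the nonrigid pole $2/3$. Here $W=W_s$ is a line, with a coordinate $x$ in which $CA^\tau$ acts as $(2/3)^\tau x$.

Fix the component of $x_0$ in the other invariant plane so that it has norm at most $b/2$ and contributes $-c\,5^{-\tau/2}\cos\theta\tau$ to the output, with $c>0$. Only $x$ now varies, with $\|x\|\le b/2$. Put $r=3/(2\sqrt5)<1$. By (13), at the end of a segment with center $z$,

$$\tilde y_\tau\ge0\iff x-z\ge c\,r^\tau\cos\theta\tau.$$

Begin an epoch at a time $t\le N$, with $x_t^\circ\in W$ and a consistent interval of values $x$ of radius $e^{-N}$. Take $z'$ from Lemma 6 and write $x=z'+r^\sigma$. For a large constant $K\ge K_2$, all $\sigma\in[KN,(K+1)N]$ are consistent. As before, the first segment moves the center to $z'$ and later segments preserve it.

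Suppose that all $\sigma\in[\sigma_0,\sigma_0+\ell]$ are consistent, that $\ell$ is large, and that the present time is at most $\sigma_0$. Put $\delta=\lfloor\ell/2\rfloor^{-\kappa}$. By (3), one of the first $\lfloor\ell/2\rfloor$ integers $\tau\ge\sigma_0+n$ satisfies $\cos\theta\tau\in[\delta,4\delta]$.

Write $c\cos\theta\tau=r^g$, so that $g=\Theta(\log\ell)$, and play a segment ending at $\tau$. Then $\tilde y_\tau\ge0$ exactly when $\sigma\le\tau+g$. Both $[\tau+1,\tau+g]$ and $(\tau+g,\tau+2g]$ lie in the current interval.

At most four outputs of the segment depend on $\sigma$, and each changes at most once as $\sigma$ varies. Each of the two intervals therefore contains a closed subinterval of length $\Omega(\log\ell)$ with a constant record. Keep one on which the observer errs. The present time is now $\tau+1$, so the step can be repeated.

Starting from $\ell=N$, we force $\Omega(\log^*N)$ errors before $\ell$ falls to a constant. At that point the time is $O(N)$, and the consistent values of $x$ include an interval of length $e^{-O(N)}$. A new epoch of scale $O(N)$ can begin. Summing over the $\Omega(\log T)$ epochs with scales between $\sqrt T$ and a small multiple of $T$ gives the lower bound. ∎

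## 7 Conclusions and Future Work

We measured output observability by the growth of the minimax number of prediction errors. For the rational stable systems of Section 2 with large input alphabets, the poles determine the exact rate for types I, II and III. They also determine it for type V when $0$ is a threshold, and for type IV in order two. Weak output observability holds precisely for type I.

Three questions remain open. The first is the exact rate for type IV in order three and above, where Example 3 shows that it need not be $\log T$. The second is whether assumption (S) can be removed from Theorem 2(b). The third is how the rate for type V depends on the thresholds when none of them is $0$.
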